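# A Sharp Bound on Learning Curves for Deep Correlated Gaussian Feature Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden layers of a deep linear random feature model add a penalty to the error of the minimum-norm interpolant. For independent layers with separable covariances, Zavatone-Veth and Pehlevan showed that hidden anisotropy can only increase this penalty. We ask how small it can be made by a general centered Gaussian law, with non-separable covariances and arbitrary correlations between layers. For $p$ examples and $L$ hidden layers of mean width $\bar n$, we prove under mild spectral assumptions that the penalty is asymptotically at least $Lp/(\bar n-p)$. Independent isotropic layers of equal width attain this value. The bound holds if the last layer is no wider than the input, or if the first layer has i.i.d. rows and is independent of the rest. Otherwise it holds up to a depth-independent constant. For unequal widths, correlations can lower the penalty by an unbounded factor, and tying layers to their transposes nearly attains the bound.

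## 1 Introduction

Random feature models (RFMs), in which only the readout of a random network is trained, allow one to compute how architecture affects generalization [1–5]. Depth has a particularly simple effect when the activations are linear. With $p$ training examples and independent isotropic Gaussian layers of widths $n_1,\dots,n_L>p$, the error of the minimum-norm interpolant exceeds that of plain linear regression by a task-dependent factor times the *depth penalty* [2]

$$\Delta=\sum_{\ell=1}^L\frac{p}{n_\ell-p}.$$

Zavatone-Veth and Pehlevan [1] extended this formula to independent layers with separable covariances. The penalty is still a sum over layers, and Jensen's inequality shows that isotropy minimizes each term. Later work has expressed such learning curves through the $S$-transform [3, 6], and has treated nonlinear networks with structured weights [7] and linearizations with correlated blocks [8]. Tan, Yang and Rush [9] showed that appending an independent Gaussian layer raises a lower bound on the risk of convex estimators.

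Two kinds of structure were left aside in [1]: non-separable covariance tensors, and correlations between layers. Once both are allowed, the penalty is no longer a sum of separate terms, and a later layer can partly undo the distortion caused by an earlier one. This suggests a question that, to our knowledge, has not been asked. *For a given depth and number of neurons, which Gaussian law for the weights has the smallest penalty? Can correlations make depth free?*

Our contributions are the following.

- We characterize the ridgeless learning curve for general jointly Gaussian layers. A large class of correlations, including ordinary weight tying, leaves it unchanged (Section 3).
- We prove the bound $\Delta\ge Lp/(\bar n-p)$, where $\bar n$ is the mean hidden width, under the conditions given in the abstract. We also prove a sharp bound on the amplification of label noise, which holds for all widths and allows the weight covariances to be adapted to the task (Section 4).
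- We solve a model in which layers are tied to their transposes. It shows that, at fixed unequal widths, the conclusion of [1] fails for correlated layers (Section 5).
- We deduce that correlations cannot bring a square Gaussian network closer to dynamical isometry, extending a result of Pennington, Schoenholz and Ganguli [10] for independent layers (Section 6).

In short, correlations can at best replace the harmonic mean of the excess widths $n_\ell-p$ by their arithmetic mean. The proofs do not use the replica method.

## 2 Preliminaries

We consider feature matrices

$$F=W_1\cdots W_L,\qquad W_\ell\in\mathbb R^{n_{\ell-1}\times n_\ell},$$

where the entries of $(W_1,\dots,W_L)$ are jointly Gaussian with mean zero. Normalizing constants are absorbed into the $W_\ell$. The model is $g(x)=n_0^{-1/2}(OFu)^\top x$, with trainable readout $u\in\mathbb R^{n_L}$.

Here $O$ is an independent Haar orthogonal matrix. It prevents the first layer from encoding prior knowledge of the task, which is already known to help [1]. It has no effect on the ensembles of [1] once the first layer's input covariance has been absorbed into the data. We remove $O$ in Corollary 4.2.

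The data matrix $X\in\mathbb R^{p\times n_0}$ has i.i.d. $\mathcal N(0,\Sigma_0)$ rows with $\Sigma_0\succ0$. The labels are $y=n_0^{-1/2}Xw_*+\xi$, where $w_*$ is fixed and $\xi\sim\mathcal N(0,\eta^2I)$. The minimum-norm interpolating readout $\hat u$ gives the weight vector

$$\hat w=OF\hat u=\sqrt{n_0}\,AX^\top(XAX^\top)^{-1}y,\qquad A=OFF^\top O^\top.$$

We measure its generalization error by

$$\epsilon=\mathbb E\left[n_0^{-1}\|\Sigma_0^{1/2}(\hat w-w_*)\|^2\,\middle|\,F\right].$$

Let $w_0=\sqrt{n_0}X^+y$ be the interpolant of plain linear regression, $\epsilon_0$ its error, and $P$ the projector onto $\ker X$. For a standard Gaussian $p\times n_0$ matrix $Z$, put

$$T=\frac{\mathbb E\big[\|w_0\|^2\operatorname{tr}(\Sigma_0P)\big]}{pn_0},\qquad R_p(F)=\mathbb E_Z\big\|FF^\top Z^\top(ZFF^\top Z^\top)^{-1}\big\|_{\rm F}^2.$$

The numbers $\epsilon_0$ and $T$ depend only on the task. The network enters the error through one scalar.

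**Lemma 2.1.** *If $\operatorname{rank}F\ge p+2$, then*

$$\epsilon=\epsilon_0+\Delta_pT,\qquad \Delta_p=\frac{(n_0-p-1)R_p(F)-p}{n_0-p}.$$

*Proof of Lemma 2.1.* Split $\mathbb R^{n_0}$ into the row space and the kernel of $X$. In an adapted orthonormal basis, $\hat w=(w_0,Bw_0)$ with $B=A_{21}A_{11}^{-1}$. Because $O$ is Haar, the law of $B$ does not depend on $(X,y)$ and is invariant under left and right orthogonal multiplication.

Given the data, $Bw_0$ therefore has mean zero and covariance $b\|w_0\|^2I$, where $b$ is the variance of an entry of $B$. Hence $\epsilon=\epsilon_0+pbT$. The same decomposition with $Z$ in place of $X$ gives

$$R_p(F)=\big(1+(n_0-p)b\big)\,\mathbb E\operatorname{tr}(ZZ^\top)^{-1}=\frac{p\,\big(1+(n_0-p)b\big)}{n_0-p-1}.$$

The rank condition makes $R_p(F)$ finite. Solving for $pb$ proves the claim. ∎

## 3 Asymptotic learning curves

We fix $L$ and let $p\to\infty$ with $n_\ell/p\to\alpha_\ell\in(0,\infty)$. Unmarked matrix norms are operator norms, and $\operatorname{Cov}(W)$ is the covariance matrix of the vector of entries of $W$.

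**Assumption 3.1.**

1. There is a constant $\sigma$ with $\|\mathbb EW_\ell W_\ell^\top\|\le\sigma^2$ and $\|\mathbb EW_\ell^\top W_\ell\|\le\sigma^2$ for all $\ell$.
2. The quantity $v^2=\max_\ell\|\operatorname{Cov}(W_\ell)\|$ tends to zero.
3. The spectral distribution of $FF^\top$ converges weakly in probability to a deterministic law.

The first two conditions say nothing about correlations between layers. The second excludes degenerate examples such as a Gaussian scalar times the identity, which has no penalty. For the ensembles of [1] with bounded covariances, $v^2=O(1/p)$. The third condition follows from the first two along a subsequence (Appendix A.2).

For $\kappa>0$, define

$$d_p(\kappa)=\frac1p\operatorname{tr}\big[FF^\top(\kappa+FF^\top)^{-1}\big],\qquad d(\kappa)=\lim_{p\to\infty}d_p(\kappa),\qquad r=d(0^+)\le\min_\ell\alpha_\ell.$$

For $0<z<r$, let $\kappa(z)$ solve $d(\kappa)=z$, and put

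$$\Lambda(z)=-\frac{\kappa'(z)}{\kappa(z)}.$$

We use the same notation for any matrix with a limiting singular value distribution. The *overparameterized regime* is $r>1$, in which the features have more than $p$ non-negligible directions.

**Proposition 3.1.** *Under Assumption 3.1, if $r>1$, then in probability*

$$R_p(F)\to\Lambda(1)-1,\qquad \Delta_p\to\Delta:=\Lambda(1)-1-\frac1{\alpha_0-1}.\tag{1}$$

*Proof of Proposition 3.1.* The first limit is the usual variance formula for ridgeless regression [4]. Our spectra may extend to zero, so we give a proof in Appendix B. The second limit then follows from Lemma 2.1. ∎

Formulas of this type for free feature matrices appear in [3, 6]. To compute $d$ from the weight covariances, we use a linearization, following Haagerup and Thorbjørnsen [11].

Let $N=\sum_{\ell=1}^L(n_{\ell-1}+n_\ell)$. Write vectors in $\mathbb R^N$ as $(a_1,b_1,\dots,a_L,b_L)$, with $a_\ell\in\mathbb R^{n_{\ell-1}}$ and $b_\ell\in\mathbb R^{n_\ell}$. Define

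$$H=\bigoplus_{\ell=1}^L\begin{pmatrix}0&W_\ell\\-W_\ell^\top&0\end{pmatrix},\qquad J=I_{n_0}\oplus\bigoplus_{\ell=1}^{L-1}\begin{pmatrix}0&I_{n_\ell}\\-I_{n_\ell}&0\end{pmatrix}\oplus I_{n_L}.$$

Thus $H$ couples $a_\ell$ to $b_\ell$, while $J$ couples $b_\ell$ to $a_{\ell+1}$.

Write $\mathcal S(B)=\mathbb E[HBH^\top]$ and $\operatorname{Re}B=(B+B^*)/2$. If $\operatorname{Re}V\succ0$, the matrix Dyson equation

$$M^{-1}=V+\mathcal S(M)\tag{2}$$

has exactly one solution $M=M(V)$ with $\operatorname{Re}M\succ0$ [12, Theorem 2.1]. By uniqueness, $M(V)$ is real when $V$ is real.

**Proposition 3.2.** *Assume the first two conditions of Assumption 3.1, with $v\le1$. For $x>0$ and $0<\delta\le1$, let $J_\delta=J+\delta I$. Then*

$$\mathbb E\left|\,d_p(x^{2L})-\frac{N-x\operatorname{tr}[J_\delta M(xJ_\delta)]}{2Lp}\,\right|\le C\delta+C_\delta v.\tag{3}$$

*Here $C$ depends only on $x$, $L$, $\sigma$ and an upper bound on $N/p$, and $C_\delta$ depends also on $\delta$.*

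*Proof of Proposition 3.2.* See Appendix A.2. The main input is the intrinsic freeness theorem of Bandeira, Boedihardjo and van Handel [13]. ∎

We will also need Voiculescu's multiplication rule in the following form.

**Lemma 3.1.** *Let $A$ have $n$ columns and $B$ have $n$ rows, where $n/p\to\alpha$. Suppose that the spectral distributions of $A^\top A$ and $BB^\top$ converge in probability to deterministic laws. Let $O$ be Haar orthogonal and independent of $(A,B)$. Then the singular value distribution of $AOB$ also has a deterministic limit, $r_{AOB}\ge\min(r_A,r_B)$, and*

$$\Lambda_{AOB}(z)=\Lambda_A(z)+\Lambda_B(z)-\frac1z-\frac1{\alpha-z},\qquad 0<z<\min(r_A,r_B).\tag{4}$$

*Proof of Lemma 3.1.* By asymptotic freeness [14, 15], the limiting law is, up to zero eigenvalues, the free multiplicative convolution of the two given laws. Unbounded spectra are handled by truncation, which is a perturbation of small normalized rank. The $S$-transform is multiplicative under this convolution [16].

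The $S$-transform of $A^\top A$ at $-z/\alpha$ is $(\alpha-z)/(z\kappa_A(z))$, and likewise for $BB^\top$. Hence

$$d_{AOB}\left(\frac{z\,\kappa_A(z)\kappa_B(z)}{\alpha-z}\right)=z$$

for small $z>0$. Analyticity extends this identity to the stated interval. The logarithmic derivative of the argument gives (4). ∎

For an i.i.d. $n_0\times n_1$ matrix, the Marchenko–Pastur law gives $\kappa(z)\propto(\alpha_0-z)(\alpha_1-z)/z$. For independent i.i.d. layers, Lemma 3.1 then yields

$$\Lambda(z)=\frac1z+\sum_{\ell=0}^L\frac1{\alpha_\ell-z},\qquad \Delta=\sum_{\ell=1}^L\frac1{\alpha_\ell-1}.\tag{5}$$

This recovers the result of [2]. Inserting a factor $\Sigma_\ell^{1/2}$ after each layer gives $\Delta=\sum_\ell(1-\mu_\ell)/\mu_\ell$ with $1/\mu_\ell=\Lambda_{\Sigma_\ell^{1/2}}(1)$, which is the penalty in [1, Proposition 3.2]. These formulas remain valid under some very strong correlations.

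**Corollary 3.1.** *Under Assumption 3.1, suppose that*

$$\sup_{\|B\|\le1}\big\|\mathbb E[W_\ell BW_{\ell+1}]\big\|\to0\qquad(\ell=1,\dots,L-1).$$

*Then $d$, and hence $\Delta$, is the same as if the layers were drawn independently from their marginal laws.*

*Proof of Corollary 3.1.* See Appendix A.3. ∎

For example, let every layer equal the same $n\times n$ matrix $W$, with $\mathbb EW_{ij}W_{kl}=\Gamma_{ik}\Sigma_{jl}/n$ and $\Gamma,\Sigma$ bounded. Then $\mathbb E[WBW]=\Gamma B^\top\Sigma/n$, so the tying has no effect. For isotropic $W$, the corresponding spectral statement is due to Alexeev, Götze and Tikhomirov [17].

## 4 How much can correlations help?

Equation (2) generally has no closed-form solution. Our main result bounds all of its solutions at once. Let

$$\bar\alpha=\frac1L\sum_{\ell=1}^L\alpha_\ell.$$

**Theorem 4.1.** *Under Assumption 3.1, let $0<z<r$. If $\alpha_L\le\alpha_0$, then*

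$$\Lambda(z)\ge\frac1z+\frac1{\alpha_0-z}+\frac L{\bar\alpha-z}.\tag{6}$$

*For arbitrary widths,*

$$\Lambda(z)\ge\frac1z+\frac{(L+1)^2}{\sum_{\ell=0}^L(\alpha_\ell-z)}.\tag{7}$$

By (5), independent i.i.d. layers give equality in (6) when the hidden widths agree, and in (7) when all the widths agree.

The proof has three steps. We establish a monotonicity property of the Dyson equation, which yields a bound with the correct slope in $L$ but the wrong constant term. We then recover the constant by applying that bound to many tied copies of the network.

**Lemma 4.1.** *Let $H$ be any centered Gaussian real antisymmetric $N\times N$ matrix, and let $V$ be real with $\operatorname{Re}V\succ0$. Then $x\mapsto x^{-1}\operatorname{tr}[VM(xV)]$ is nonincreasing on $(0,\infty)$.*

*Proof of Lemma 4.1.* Write $M=M(xV)$, which is smooth in $x$ (Appendix A.1). The map $\mathcal S$ preserves adjoints and positivity. Since $H^\top=-H$, it also satisfies $\operatorname{tr}[B\,\mathcal S(B')]=\operatorname{tr}[\mathcal S(B)B']$.

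Put $Y=M-x\,dM/dx$. The derivative of the function in the lemma is $-x^{-2}\operatorname{tr}(VY)$. Differentiating (2) gives $M^{-1}M'M^{-1}+\mathcal S(M')=-V$, and therefore

$$M^{-1}YM^{-1}+\mathcal S(Y)=2M^{-1}.\tag{8}$$

Multiply (8) by $M$, take the trace, and use $\mathcal S(M)=M^{-1}-xV$. This gives

$$x\operatorname{tr}(VY)=2\operatorname{tr}(M^{-1}Y)-2N.$$

It remains to prove that $\operatorname{tr}(M^{-1}Y)\ge N$.

Since $\operatorname{Re}M\succ0$, the Hermitian and anti-Hermitian parts of $M$ can be diagonalized by one congruence. After a diagonal rescaling,

$$M=Q^*\Theta Q,$$

where $Q$ is invertible and $\Theta$ is a diagonal unitary matrix with $\operatorname{Re}\Theta\succ0$. Define

$$\mathcal K(B)=Q\,\mathcal S(Q^*BQ)\,Q^*.$$

This map preserves positivity and is self-adjoint for the Frobenius inner product.

Equation (2) becomes $\Theta^*=xQVQ^*+\mathcal K(\Theta)$. Taking Hermitian parts gives $\mathcal K(\operatorname{Re}\Theta)\preceq\operatorname{Re}\Theta$. Every Hermitian $B$ satisfies $-c\operatorname{Re}\Theta\preceq B\preceq c\operatorname{Re}\Theta$ for some $c$, and the iterates $\mathcal K^j(B)$ obey the same bounds. Thus $\mathcal K$ has spectral radius at most one. Being self-adjoint, it is a contraction in the Frobenius norm.

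Write $Y=Q^*\tilde YQ$. Equation (8) reads $\mathcal K(\tilde Y)=(2I-\Theta^*\tilde Y)\Theta^*$. Consequently,

$$\|\tilde Y\|_{\rm F}^2\ge\|2I-\Theta^*\tilde Y\|_{\rm F}^2=4N-4\operatorname{tr}(M^{-1}Y)+\|\tilde Y\|_{\rm F}^2,$$

where we used that $\operatorname{tr}(\Theta^*\tilde Y)=\operatorname{tr}(M^{-1}Y)$ is real. This is the required inequality. ∎

The map $\mathcal K$ and the bound on its norm come from Ajanki, Erdős and Krüger [18], who used them to prove stability of the Dyson equation. Related identities for Fuglede–Kadison determinants of semicircular elements appear in [19, 20]. We are not aware of an earlier statement of the monotonicity itself.

**Lemma 4.2.** *Under Assumption 3.1, let $\gamma=\frac1{2L}\sum_{\ell=1}^L(\alpha_{\ell-1}+\alpha_\ell)$. Then*

$$\Lambda(z)\ge\frac L{\gamma-z},\qquad 0<z<r.$$

*The same holds if the layers are centered and jointly Gaussian only conditionally on some auxiliary randomness. In that case we require the first two conditions of Assumption 3.1 uniformly in that randomness, and the third unconditionally.*

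*Proof of Lemma 4.2.* We have $N/(2Lp)\to\gamma$. By (3), applied conditionally if necessary,

$$\frac{\operatorname{tr}[J_\delta M(xJ_\delta)]}{2Lp\,x}\longrightarrow\frac{\gamma-d(x^{2L})}{x^2}$$

in mean, as $p\to\infty$ and then $\delta\downarrow0$. The left side is nonincreasing in $x$ by Lemma 4.1, so the right side is too.

Substitute $x^{2L}=\kappa(z)$, which decreases with $z$. We find that $(\gamma-z)\kappa(z)^{-1/L}$ is nondecreasing in $z$. Its logarithmic derivative is $\Lambda(z)/L-1/(\gamma-z)$. ∎

*Proof of Theorem 4.1.* First suppose that $n_L\le n_0$. Let $O_1,O_2,\dots$ be independent Haar $n_0\times n_0$ matrices, and let $E_j$ consist of the first $n_L$ rows of $O_j$. For fixed $k$, consider

$$F_k=FE_1FE_2\cdots E_{k-1}F,$$

with the same $F$ in every position.

Padding with zero columns gives $F_{k+1}=[F_k\ \ 0]\,O_kF$. By Lemma 3.1 and induction, $F_k$ has a deterministic limiting singular value distribution, and for $0<z<r$,

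$$\Lambda_{F_k}(z)=k\Lambda(z)-(k-1)\left(\frac1z+\frac1{\alpha_0-z}\right).$$

Conditionally on the rotations, $F_k$ is a product of $kL$ centered jointly Gaussian factors, where each $E_j$ is absorbed into the $W_1$ that follows it. Since $\|E_j\|=1$, this increases neither $\sigma$ nor $v$. The widths are $n_0$ followed by $k$ repetitions of $n_1,\dots,n_L$. Lemma 4.2 therefore gives

$$k\Lambda(z)-(k-1)\left(\frac1z+\frac1{\alpha_0-z}\right)\ge\frac{kL}{\gamma_k-z},\qquad \gamma_k=\bar\alpha+\frac{\alpha_0-\alpha_L}{2kL}.$$

Dividing by $k$ and letting $k\to\infty$ proves (6). The Cauchy–Schwarz inequality, applied to the last two terms of (6), gives (7).

In general, pass to a subsequence along which $n_L-n_0$ has constant sign. If $n_L>n_0$, apply the preceding argument to $F^\top$, which has the same $\Lambda$ and the reversed list of widths. Inequality (7) is unchanged by this reversal. So is (6) when $\alpha_L=\alpha_0$, which is the only remaining case in which it is claimed. ∎

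We can now answer the question of the Introduction.

**Corollary 4.1.** *Under Assumption 3.1, let $r>1$, and suppose that either*

*(a) $\alpha_L\le\alpha_0$, or*

*(b) $W_1$ has i.i.d. rows and is independent of $(W_2,\dots,W_L)$.*

*Then*

$$\Delta\ge\frac L{\bar\alpha-1},\tag{9}$$

*with equality for independent i.i.d. layers of equal width. Without (a) or (b), one still has $\Delta\ge L/(\bar\alpha-1)-1/(\alpha_0-1)$.*

*Proof of Corollary 4.1.* Case (a) follows from (1) and (6).

In case (b), write $F=n_1^{-1/2}Z_1F'$ with $F'=\Sigma_1^{1/2}W_2\cdots W_L$ and $Z_1$ an independent standard Gaussian matrix. The first condition of Assumption 3.1 bounds $\|\Sigma_1\|$. Along a subsequence, $F'$ has a limiting singular value distribution. Moreover $r_{F'}\ge r$, because $\|n_1^{-1/2}Z_1\|$ is bounded with probability tending to one.

Since $Z_1$ is rotationally invariant, (4) gives $\Lambda(z)=\Lambda_{F'}(z)+1/(\alpha_0-z)$. Thus $\Delta=\Lambda_{F'}(1)-1$. If $L\ge2$, inequality (7) for the $L-1$ Gaussian factors of $F'$ gives (9). If $L=1$, let $f=s/(s+\kappa_{F'}(1))$, with $s$ drawn from the limiting spectrum of $\Sigma_1$. Then $\alpha_1\mathbb Ef=1$, and Jensen's inequality gives $1/\Lambda_{F'}(1)=\alpha_1\mathbb E[f(1-f)]\le1-1/\alpha_1$, as in [1, Lemma 4.1].

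Finally, if $\alpha_L>\alpha_0$, applying (6) to $F^\top$ gives

$$\Lambda(1)-1\ge\frac{L^2}{\sum_{\ell=0}^{L-1}(\alpha_\ell-1)}\ge\frac L{\bar\alpha-1}.$$

The last claim follows from (1). ∎

By Lemma 2.1, this comparison of penalties applies to every data covariance, target and noise level. In particular, when all the widths equal $n_0$, no Gaussian coupling of marginally i.i.d. layers improves on independence at any $\alpha_0>1$. The condition $r>1$ is automatic in that case. Indeed, the number of singular values of $F$ below $t^L$ is at most the total number of singular values of its factors below $t$, so $r=\alpha_0$.

Without the random orientation, a network can lower its bias by aligning with the target. Its sensitivity to label noise is still bounded below.

**Corollary 4.2.** *Set $O=I$, and allow the weight covariances to depend on $\Sigma_0$ and $w_*$. Suppose that $(\Sigma_0^{1/2}W_1,W_2,\dots,W_L)$ satisfies Assumption 3.1 with $r>1$. Then the coefficient of $\eta^2$ in $\epsilon$ converges in probability to a limit that is at least*

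$$\frac{(L+1)^2}{\sum_{\ell=0}^L(\alpha_\ell-1)}.$$

*Proof of Corollary 4.2.* Substituting $X=Z\Sigma_0^{1/2}$ shows that the coefficient is $R_p(\Sigma_0^{1/2}F)$. Apply (1) and (7). ∎

## 5 Transposed ties

When the hidden widths differ, (9) is strictly smaller than the penalty (5) of independent layers. Correlations can close almost all of this gap. Corollary 3.1 indicates where to look: adjacent layers should have a product with a non-negligible mean.

**Proposition 5.1.** *Let $L$ be even. Let the even-numbered widths, including $n_0$, equal $n$, and the odd-numbered widths equal $m$, where $n/p\to\alpha>1$ and $m/p\to\beta\ge\alpha$. Draw $W_1,W_3,\dots$ independently with i.i.d. $\mathcal N(0,1/m)$ entries, and set $W_{2j}=W_{2j-1}^\top$. Then*

$$\Delta=\frac L{\bar\alpha-1}+\frac{L\alpha}{2(\beta-1)(\alpha+\beta-1)},\qquad \bar\alpha=\frac{\alpha+\beta}2.\tag{10}$$

*Proof of Proposition 5.1.* First take $L=2$. The eigenvalues $\lambda$ of $F=W_1W_1^\top$ follow the Marchenko–Pastur law with ratio $c=\alpha/\beta$. Its transform $h(w)=\mathbb E[\lambda/(w-\lambda)]$ satisfies

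$$w=h^{-1}+1+c+ch.$$

Put $w=i\sqrt\kappa$. Since $FF^\top$ has eigenvalues $\lambda^2$, the real part of $h$ is $-t$, where $t=d(\kappa)/\alpha$. The real and imaginary parts of the equation give, respectively,

$$|h|^2=\frac t{1+c-ct},\qquad \kappa=(|h|^2-t^2)(|h|^{-2}-c)^2.$$

Substituting the first identity into the second and setting $t=z/\alpha$, we obtain

$$\kappa(z)\propto\frac{(\alpha-z)(\beta-z)(\alpha+\beta-2z)^2}{z\,(\alpha+\beta-z)}.$$

By (1),

$$\Delta=\frac4{\alpha+\beta-2}+\frac1{\beta-1}-\frac1{\alpha+\beta-1},$$

which is (10) for $L=2$. For larger $L$, the products $W_{2j-1}W_{2j}$ are independent and invariant under orthogonal conjugation. Their penalties add by Lemma 3.1. ∎

Independent layers with the same marginal laws have

$$\Delta=\frac L2\left(\frac1{\alpha-1}+\frac1{\beta-1}\right).$$

This diverges as $\alpha\downarrow1$, while (10) stays bounded. As $\beta\to\infty$ at fixed $\alpha$, the ratio of (10) to the lower bound (9) tends to one. For instance, at $L=2$, $\alpha=1.1$ and $\beta=10$, the penalty is $10.11$ for independent layers and $0.452$ for tied layers. No ensemble covered by Corollary 4.1 can go below $4/9.1\approx0.440$.

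## 6 Dynamical isometry

A linear network has dynamical isometry if the singular values of $F$ concentrate near a single value. For independent square i.i.d. Gaussian layers, the normalized variance of the squared singular values equals $L$, which rules this out [10]. The limit $z\downarrow0$ of Theorem 4.1 shows that independence is the best case.

**Corollary 6.1.** *Under Assumption 3.1, let all the widths be equal, and let $s$ follow the limiting spectral law of $FF^\top$. Then*

$$\operatorname{Var}(s)\ge L\,(\mathbb Es)^2.$$

*Proof of Corollary 6.1.* The second moment is finite by Appendix A.1, and we may assume $\mathbb Es>0$. Put $f=s/(s+\kappa)$ and $z=\alpha_0\mathbb Ef$. Then

$$\Lambda(z)-\frac1z=\frac{\mathbb Ef^2}{\alpha_0\,\mathbb Ef\;\mathbb E[f(1-f)]}\longrightarrow\frac{\mathbb Es^2}{\alpha_0(\mathbb Es)^2}$$

as $\kappa\to\infty$. By (7), this limit is at least $(L+1)/\alpha_0$. ∎

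## 7 Discussion

Gaussian correlations cannot make depth free. They can let a narrow layer benefit from the width of its neighbor, so the layer-by-layer comparison of [1] fails. The penalty is nonetheless bounded below in terms of the depth and the total number of neurons, and the standard independent initialization at constant width attains the bound.

One case of the sharp inequality remains open. If $\alpha_L>\alpha_0$ and the first layer has a general covariance or is correlated with later layers, we have proved (9) only up to the term $1/(\alpha_0-1)$. We conjecture that this term can be removed.

We have also treated only the ridgeless estimator. Theorem 4.1 holds for every $z$, so it constrains the spectral quantities in the finite-ridge formulas of [1, 3, 6] as well. Centering is essential, since $W_\ell=I$ has no penalty. It would be interesting to find the corresponding bound for residual networks, and to learn whether one holds for nonlinear activations.

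## Appendix A. Derivation of the Dyson equation

### A.1 Tools

The matrix $iH$ is Hermitian and centered Gaussian, with $\|\mathbb E(iH)^2\|\le\sigma^2$. Each weight appears twice in $H$, and a positive semidefinite block matrix has norm at most the sum of the norms of its diagonal blocks. Hence $\|\operatorname{Cov}(H)\|\le2Lv^2$, whatever the correlations between layers.

*Moments.* The noncommutative Khintchine inequality [21] gives

$$\mathbb E\operatorname{tr}(iH)^{2q}\le(2q-1)!!\,N\sigma^{2q}.$$

Let $\Pi$ be a product of a bounded number of factors, each of which is some $W_\ell$, some $W_\ell^\top$, or a random matrix of bounded norm. Hölder's inequality for Schatten norms then gives

$$\mathbb E\|\Pi\|_{\rm F}^2\le CN.\tag{A.1}$$

In particular, $\mathbb E\operatorname{tr}(FF^\top)^2\le CN$.

*The free resolvent.* Write $H=\sum_jg_jH_j$ with independent standard Gaussians $g_j$. Let $H_{\rm free}=\sum_jH_j\otimes s_j$, where the $s_j$ are free standard semicircular variables with trace $\tau$. The solution of (2) is [11, 12]

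$$M(V)=(\mathrm{id}\otimes\tau)\big[(V\otimes1+H_{\rm free})^{-1}\big].$$

Thus $M$ is analytic in $V$. Since $H_{\rm free}$ is skew-adjoint, $\operatorname{Re}V\succeq\varepsilon I$ and $\operatorname{Re}V'\succeq\varepsilon I$ imply

$$\|M(V)\|\le\varepsilon^{-1},\qquad\|M(V)-M(V')\|\le\varepsilon^{-2}\|V-V'\|.\tag{A.2}$$

*Intrinsic freeness.* Let $\Xi$ be a centered Hermitian Gaussian matrix, and let $\Omega$ be deterministic with $\operatorname{Im}\Omega\succ0$. Theorem 2.8 of [13] states that $\mathbb E(\Omega-\Xi)^{-1}$ differs in norm from its free counterpart by at most

$$\|\mathbb E\Xi^2\|\;\|\operatorname{Cov}(\Xi)\|\;\|(\operatorname{Im}\Omega)^{-5}\|.$$

Taking $\Xi=-iH$ and $\Omega=iV$ gives, for $\operatorname{Re}V\succeq\varepsilon I$,

$$\|\mathbb E(V+H)^{-1}-M(V)\|\le2L\sigma^2v^2\varepsilon^{-5}.\tag{A.3}$$

### A.2 Proof of Proposition 3.2

*Linearization.* For $1\le\ell<L$, the rows of $xJ+H$ indexed by $b_\ell$ and $a_{\ell+1}$ act as

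$$xa_{\ell+1}-W_\ell^\top a_\ell\qquad\text{and}\qquad-xb_\ell+W_{\ell+1}b_{\ell+1}.$$

After reordering, these form a triangular system in the variables $a_2,\dots,a_L,b_1,\dots,b_{L-1}$, with all the weights off the diagonal. Its determinant therefore equals its value at zero weights, namely $x^{N-n_0-n_L}$.

Eliminating these variables leaves the Schur complement

$$\begin{pmatrix}xI&x^{1-L}F\\-x^{1-L}F^\top&xI\end{pmatrix}$$

on $(a_1,b_L)$. It is $xI$ plus an antisymmetric matrix, so its inverse has norm at most $1/x$. It follows that

$$\det(xJ+H)=x^N\det(I+x^{-2L}FF^\top).$$

Put $G_\delta=(xJ_\delta+H)^{-1}$ for $\delta\ge0$. The logarithmic derivative of the last identity in $x$ gives

$$x\operatorname{tr}(JG_0)=N-2Lp\,d_p(x^{2L}).\tag{A.4}$$

By block inversion, each block of $G_0$ is a bounded sum of products covered by (A.1). Hence $\mathbb E\|G_0\|_{\rm F}^2\le CN$.

*Regularization.* Since $\operatorname{Re}(xJ+H)\succeq0$, every vector $u$ satisfies $\|(xJ_\delta+H)u\|\ge\|(xJ+H)u\|$. Therefore $\|G_\delta\|_{\rm F}\le\|G_0\|_{\rm F}$. The resolvent identity and $\|J\|=1$ now give

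$$\mathbb E\big|\operatorname{tr}(J_\delta G_\delta)-\operatorname{tr}(JG_0)\big|\le\delta\,\mathbb E\big[\sqrt N\|G_0\|_{\rm F}+x\|G_0\|_{\rm F}^2\big]\le C\delta N.$$

*Comparison with the Dyson equation.* We have $\operatorname{Re}(xJ_\delta)\succeq x\delta I$, so (A.3) gives

$$\big|\mathbb E\operatorname{tr}(J_\delta G_\delta)-\operatorname{tr}[J_\delta M(xJ_\delta)]\big|\le C_\delta v^2N.$$

As a function of the antisymmetric matrix $H$, the quantity $\operatorname{tr}(J_\delta G_\delta)$ has a gradient of Frobenius norm at most $2\sqrt N(x\delta)^{-2}$. The Gaussian Poincaré inequality bounds its variance by $C_\delta v^2N$. Combining these three estimates with (A.4) proves (3). ∎

It follows from (3) that $d_p(\kappa)-\mathbb Ed_p(\kappa)\to0$ in probability for each $\kappa>0$. The expected spectral distributions of $FF^\top$ are tight by (A.1), and $d_p$ determines the Stieltjes transform on the negative real axis. The third condition of Assumption 3.1 therefore holds along a subsequence.

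### A.3 Proof of Corollary 3.1

Let $\mathcal S^\circ$ and $M^\circ$ be the covariance map and the solution of (2) for independent layers, with $V=xJ_\delta$. Group the coordinates as

$$a_1,\quad(b_1,a_2),\quad\dots,\quad(b_{L-1},a_L),\quad b_L.$$

Changing the sign of one group fixes $J_\delta$ and changes the signs of the adjacent layers. For independent layers this preserves the law of $H$. By uniqueness, $M^\circ$ is block diagonal with respect to these groups.

Consequently, every nonzero block of $\mathcal E=\mathcal S(M^\circ)-\mathcal S^\circ(M^\circ)$ has the form $\mathbb E[W_\ell BW_{\ell+1}]$, up to sign and transposition, with $\|B\|\le(x\delta)^{-1}$. The hypothesis gives $\|\mathcal E\|\to0$.

The matrix $M^\circ$ solves (2) for the correlated layers with $V$ replaced by $V-\mathcal E$. For large $p$, uniqueness gives $M^\circ=M(V-\mathcal E)$, so (A.2) yields $\|M^\circ-M(V)\|\to0$. Apply (3) to both ensembles, and let $p\to\infty$ and then $\delta\downarrow0$. ∎

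## Appendix B. Proof of Proposition 3.1

Let $s_1,\dots,s_{n_0}$ be the eigenvalues of $FF^\top$. By (A.1), $p^{-1}\sum_is_i^2$ is bounded in probability. It therefore suffices to treat deterministic spectra that converge weakly to the given limit and satisfy $p^{-1}\sum_is_i^2\le C$.

Work in the eigenbasis of $FF^\top$, and let $z_i$ be the columns of $Z$. For $j=1,2$, define

$$K=\frac1p\sum_is_iz_iz_i^\top,\qquad K_i=K-\frac{s_i}pz_iz_i^\top,\qquad q_{ij}=\frac{z_i^\top K_i^{-j}z_i}p,\qquad \tau_j=\frac{\operatorname{tr}K^{-j}}p.$$

Let $\rho$ be the squared Frobenius norm whose expectation is $R_p(F)$. The Sherman–Morrison formula, applied to $\operatorname{tr}(KK^{-1})$, to $\operatorname{tr}(KK^{-2})$ and to $\rho$, gives

$$1=\frac1p\sum_i\frac{s_iq_{i1}}{1+s_iq_{i1}},\qquad \tau_1=\frac1p\sum_i\frac{s_iq_{i2}}{(1+s_iq_{i1})^2},\qquad \rho=\frac1p\sum_i\frac{s_i^2q_{i2}}{(1+s_iq_{i1})^2}.\tag{B.1}$$

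Since $r>1$, there is $c>0$ such that at least $(1+c)p$ of the $s_i$ exceed $c$ for large $p$. Each $K_i$ thus dominates $c/p$ times a white Wishart matrix with at least $(1+c)p-1$ degrees of freedom. Standard bounds on the least singular value of a rectangular Gaussian matrix give two facts:

- $\max_i\|K_i^{-1}\|$ is bounded with probability tending to one;
- every fixed moment of $\|K_i^{-1}\|$ is bounded, uniformly in $i$ and in large $p$.

Concentration of Gaussian quadratic forms and rank-one interlacing then give $\max_i|q_{ij}-\tau_j|\to0$ in probability. Moreover, $\tau_1\ge p/\operatorname{tr}K$ and $\tau_2\ge\tau_1^2$ are bounded away from zero in probability. We may therefore replace $q_{ij}$ by $\tau_j$ throughout (B.1), with vanishing relative error.

The first identity becomes $d_p(1/\tau_1)\to1$, so $1/\tau_1\to\kappa(1)$. Put $f_i=s_i/(s_i+\kappa(1))$. Weak convergence of the spectrum gives

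$$\frac1p\sum_if_i\to1,\qquad \frac1p\sum_if_i(1-f_i)\to-\kappa(1)\,d'(\kappa(1))=\frac1{\Lambda(1)}.$$

The second identity in (B.1) now gives $\tau_2/\tau_1^2\to\Lambda(1)$. The third gives

$$\rho=(1+o(1))\,\frac{\tau_2}{\tau_1^2}\cdot\frac1p\sum_if_i^2\longrightarrow\Lambda(1)-1$$

in probability. Finally, $\rho\le p^{-1}\sum_is_i^2q_{i2}$, which is bounded in $L^2$ by Minkowski's inequality. Hence $R_p(F)=\mathbb E\rho\to\Lambda(1)-1$. ∎
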